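# Optimal Online Guarantees for the Range of Renewable Injection with Lossy Energy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Peak minimization is a common proxy for smoothing a renewable plant with energy storage. We ask how well an online operator can control the fluctuation itself, namely the range between the largest and the smallest injection. Let the generation of every slot lie in $[\ell,h]$. We give an online algorithm whose range exceeds the clairvoyant optimum by at most $(h-\ell)/\sqrt{\mathrm e}$. It is deterministic if the round-trip efficiency is at least $1/5$, and a randomized version meets the bound in expectation at every efficiency. If the rate limits are at least $h-\ell$, no algorithm, even a randomized one, has a smaller constant for all capacities and horizons. In the same sense, we determine the whole trade-off between multiplicative and additive error. For $\ell>0$ and efficiency at least $2/3$, we also determine the best deterministic competitive ratio (CR) for the peak-to-trough ratio. It is asymptotic to $(\theta^2/\mathrm e)^{1/3}$ as $\theta=h/\ell$ grows. Our algorithms solve no optimization problem at runtime.**

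***Index Terms*—Energy storage management, renewable generation smoothing, range minimization, competitive online algorithms.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $T$, $\boldsymbol e$, $\boldsymbol f$ | number of slots, generation profile, injection schedule |
| $\ell,h$ | generation bounds, with $\Delta=h-\ell>0$ and $\theta=h/\ell$ |
| $c$, $\bar\delta_c$, $\bar\delta_d$ | storage capacity, charge and discharge rate limits |
| $\eta_c,\eta_d$ | efficiency factors in $(0,1]$, with $\rho=\eta_c\eta_d$ |
| $v(\boldsymbol e)$, $w(\boldsymbol e)$ | smallest feasible peak, largest feasible trough |
| $R$, $Q$ | range, peak-to-trough ratio |
| $[z]^+$, $\mathrm e$ | $\max\{z,0\}$, Euler's number |

## I. Introduction

Wind and solar plants use energy storage to make their output steadier. Mo, Su, and Chen [1] model this task as online peak-injection minimization (PIM) and obtain an algorithm, pCR-PIM, with the best deterministic CR. They then measure smoothness by the *range* of the injection, and report that the range also falls in simulations. This suggests a question: *how small a range can an online algorithm guarantee?*

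The range brings two difficulties that the peak does not. First, protection against a surge calls for an empty battery, whereas protection against a lull calls for a full one. Second, a target value of the range fixes the width of the output corridor but not its position. Hence the CR-Pursuit rule of [1], which reads the next action off the current offline optimum, no longer specifies an action. Our contributions are as follows.

▷ We show in Section III that the peak is a faithful proxy offline: one schedule minimizes both the peak and the range. We show in Section IV that this fails online. Over a long horizon, pCR-PIM can produce the full range $\Delta$ on a profile that admits a constant injection.

▷ We design in Section IV an algorithm that averages the states of charge of simple set-point trackers. For each $\lambda\ge1$, it can be tuned so that its range is at most $\lambda$ times the optimum plus $r(\lambda)\Delta$, where

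$$r(\lambda)=1-\lambda\big(1-\mathrm e^{-1/(2\lambda)}\big).\tag{1}$$

This holds deterministically for $\rho\ge1/5$, and in expectation for every $\rho$. The function $r$ decreases from $1/\sqrt{\mathrm e}\approx0.607$ to $1/2$. We prove a matching lower bound for randomized algorithms.

▷ We extend the method in Section V to the peak-to-trough ratio, for $\ell>0$. We find the best deterministic CR exactly for $\rho\ge2/3$, and within a factor $9/5$ for every $\rho$.

The upper bounds hold for all capacities, rate limits, and horizons. The lower bounds assume rate limits of at least $\Delta$, a large capacity relative to the generation of one slot, and a long horizon. Thus "optimal" here means best among guarantees that do not depend on $c$ and $T$. We do not claim optimality for each fixed pair $(c,T)$, which [1] studies for the peak. The proofs are collected in the Appendix.

## II. Related Work

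### A. Online Peak Minimization with Storage

Bar-Noy et al. [2], [3] analyze threshold schedules for peak shaving with lossless and lossy batteries. Optimal CRs for peak objectives are obtained by mathematical programming in [4] and [1]. Recent work adds peak charges to online procurement [5], or penalizes changes between consecutive decisions [6]. None of these results bounds the range. Our set-point trackers are threshold schedules, and the harmonic sums in our lower bound have precedents in [2].

### B. Smoothing with a Finite Buffer

For a lossless buffer, Salehi et al. [7] give one offline schedule that is optimal for many smoothness measures. Proposition 1 is an elementary counterpart with losses and rate limits. The closest online result that we know is due to Mansour and Patt-Shamir [8]. They study rate jitter, the range of the times between packet departures, and obtain an additive guarantee with more than twice the offline buffer. Our online and offline operators have the same storage. We know of no earlier tight guarantee for the range or the peak-to-trough ratio in this setting.

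### C. Mixtures of Threshold Policies

Turning a random threshold into a deterministic fractional policy goes back at least to one-way trading [9]. A density proportional to $1/u$ yields the regret $1/\mathrm e$ in robust pricing [10]. Al Taha and Bitar [11] show that the feasible set of a lossy battery is convex in the state of charge. We use all three ideas. The new ingredients are a single mixture that protects both sides, a bound on the distortion that losses cause in the average, and the matching lower bounds.

## III. System Modeling and Problem Formulation

### A. System Modeling

We use the model of [1] with uniform bounds $0\le\ell\le e_t\le h$. Since simultaneous charging and discharging is forbidden, the injection $f_t$ determines the action of slot $t$. Define the increasing concave function

$$\psi(z)=\min\{\eta_cz,\ z/\eta_d\}.$$

A schedule $\boldsymbol f$ is *feasible* if, starting from the state of charge (SoC) $s_0=0$, every slot satisfies

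$$f_t\ge0,\qquad-\bar\delta_d\le e_t-f_t\le\bar\delta_c,\qquad s_t=s_{t-1}+\psi(e_t-f_t)\in[0,c].$$

### B. Problem Formulation

We consider the two objectives

$$R(\boldsymbol f)=\max_tf_t-\min_tf_t,\qquad Q(\boldsymbol f)=\frac{\max_tf_t}{\min_tf_t},$$

with $Q=\infty$ if the denominator is zero. Let $R^*(\boldsymbol e)$ and $Q^*(\boldsymbol e)$ be their infima over feasible schedules.

### C. Offline Solution with a Known Profile

The *tracker* with set-point $u\ge0$ chooses, in every slot, the feasible injection closest to $u$. Let $f_t^u$ and $s_t^u$ be its injection and SoC. Idling is always feasible, so $f^u_t$ lies between $u$ and $e_t$.

**Lemma 1.** *If $u\ge v(\boldsymbol e)$, then $f_t^u\le u$ for all $t$. If $u\le w(\boldsymbol e)$, then $f_t^u\ge u$ for all $t$.*

**Proposition 1.** *Let $0\le a\le b$, $a\le w(\boldsymbol e)$, and $b\ge v(\boldsymbol e)$. Then some feasible schedule stays in $[a,b]$. Hence $R^*=[v-w]^+$, and one schedule minimizes both the peak and the range.*

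## IV. Online Algorithm with the Optimal Range Guarantee

### A. Online Setting and Performance Metric

An online algorithm knows all parameters and chooses a feasible $f_t$ after observing $e_1,\dots,e_t$. For a randomized algorithm, the profile is fixed before the random choices are made.

**Definition 1.** *An algorithm is $(\lambda,r)$-competitive if $\mathbb E R(\boldsymbol f)\le\lambda R^*(\boldsymbol e)+r\Delta$ for every $\boldsymbol e\in[\ell,h]^T$.*

Leaving the storage idle gives $r=1$, and pCR-PIM does not improve on this. Recall that pCR-PIM($\pi$) uses the cap $\pi v(\boldsymbol e^t)$, where $\boldsymbol e^t=(e_1,\dots,e_t,\ell,\dots,\ell)$. It stores all generation above the cap and otherwise discharges toward the cap as far as possible. It is called feasible if it never overfills the storage.

**Proposition 2.** *Let $\ell>0$ and $\bar\delta_c,\bar\delta_d,\eta_dc\ge\Delta$. For all large $T$, the profile $(h,\dots,h,\ell)$ admits a constant injection, while every feasible pCR-PIM($\pi$) has $R\ge\Delta$ and $Q\ge\theta$ on it.*

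Nor can we add a peak guarantee to a trough guarantee. Under the same assumptions, suppose that the peak is always at most $v+p\Delta$ and the trough at least $w-q\Delta$. The profile $(h,\ell,\dots,\ell)$ forces $f_1\le\ell+p\Delta$, and $(h,\dots,h)$ forces $f_1\ge h-q\Delta$. Thus $p+q\ge1$.

### B. Online Algorithm Design

Let $\mu$ be a probability density of set-points. The algorithm Rand-Track($\mu$) draws $u$ from $\mu$ once and runs that tracker. Its deterministic counterpart simulates all trackers and follows their mean SoC. Below, $\Pi_I$ is the projection onto an interval $I$.

> **Algorithm 1: Avg-Track($\mu$)**
>
> Set $s_0=0$ and $s_0^u=0$ for all $u$. **For** $t=1,\dots,T$:
>
> 1. $s_t^u=\Pi_{[0,c]}\big(s_{t-1}^u+\psi(\Pi_{[-\bar\delta_d,\bar\delta_c]}(e_t-u))\big)$ for all $u$;
> 2. $s_t=\int s_t^u\,\mu(u)\,du$;
> 3. inject $f_t=e_t-\psi^{-1}(s_t-s_{t-1})$.

By Lemma 1, a set-point $u\ge v(\boldsymbol e)$ saves $h-u$ on the peak, and a set-point $u\le w(\boldsymbol e)$ saves $u-\ell$ on the trough. We weight set-points inversely to these savings. Take $\ell<u_0<x<u_1<h$, $\alpha>0$, and $\beta\ge1$ with $\alpha/(x-\ell)=\beta/(h-x)$, and let

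$$\mu(u)=\max\Big\{\frac{\alpha}{u-\ell},\ \frac{\beta}{h-u}\Big\},\qquad u\in[u_0,u_1].\tag{2}$$

The two branches cross at $x$. Writing $\hat z=\Pi_{[u_0,u_1]}(z)$, define

$$a(W)=\ell+\alpha(\hat W-u_0),\qquad b(V)=h-\beta(u_1-\hat V),\qquad b_0=b(u_0).$$

**Lemma 2.** *Suppose that (2) has total mass one and that $b_0\ge x$. Put*

$$\rho_0=\Big(\frac{[u_1-b_0]^+}{b_0-u_0}\Big)^2\,\frac{h-x}{h-u_1}.\tag{3}$$

*If some feasible schedule stays in $[W,V]$, then:*

1. *Rand-Track($\mu$) has $\mathbb E\min_tf_t\ge a(W)$ and $\mathbb E\max_tf_t\le b(V)$.*
2. *Avg-Track($\mu$) is feasible and has $a(W)\le f_t\le\max\{b(V),u_1\}$ for all $t$.*
3. *If $\rho\ge\rho_0$, then Avg-Track($\mu$) has $f_t\le b(V)$ for all $t$.*

The efficiency enters for a physical reason. Some simulated trackers charge while others discharge, and a single battery cannot reproduce the resulting losses. The condition $\rho\ge\rho_0$ ensures that the surplus still fits below $b(V)$.

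For the range, fix $\lambda\ge1$, put $m=\frac12\mathrm e^{-1/(2\lambda)}$, and let $\mu_\lambda$ be (2) with

$$\alpha=\beta=\lambda,\qquad u_0=\ell+m\Delta,\qquad x=\ell+\Delta/2,\qquad u_1=h-m\Delta.$$

**Theorem 1.** *For all capacities, rate limits, and horizons, Rand-Track($\mu_\lambda$) is $(\lambda,r(\lambda))$-competitive. If $\rho\ge1/5$, so is the deterministic algorithm Avg-Track($\mu_\lambda$). In particular, for $\rho\ge1/5$, Avg-Track($\mu_1$) satisfies*

$$R(\boldsymbol f)\le R^*(\boldsymbol e)+\Delta/\sqrt{\mathrm e}.$$

Algorithm 1 needs no discretization. The map $u\mapsto s_t^u$ is nonincreasing and piecewise linear, and each slot adds at most five breakpoints. Slot $t$ therefore takes $O(t)$ arithmetic operations and logarithms. The horizon need not be known.

### C. A Matching Lower Bound

An algorithm might try to postpone deciding on which side to spend its allowance. Our adversary prevents this with bursts that the clairvoyant absorbs almost for free. It repeats them until the online corridor stops growing. From the resulting SoC, the algorithm must be ready for both a long surge and a long lull.

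To treat both objectives together, consider guarantees of the form

$$\mathbb E\max_tf_t\le B\big(\mathbb E\min_tf_t,\,W,\,V\big),\tag{4}$$

required whenever some feasible schedule stays in $[W,V]\subseteq[\ell,h]$. Here

$$B(a,W,V)=a+r\Delta+\lambda(V-W)\qquad\text{or}\qquad B(a,W,V)=\pi aV/W,$$

with $\ell,\pi>0$ in the second case. Let $A(\cdot,W,V)$ be the inverse of $B(\cdot,W,V)$.

**Lemma 3.** *Fix the efficiencies, rate limits $\bar\delta_c,\bar\delta_d\ge\Delta$, and levels $\ell<u_0<x<u_1<h$. Suppose that there are arbitrarily large $c$ for which (4) can be met with arbitrarily large $T$. Then there exist $a,b$ with $x\le b\le B(a,x,x)$ and $F(a,b)\le1$, where*

$$F(a,b)=\frac{h-b}{h-x}+\int_x^{u_1}\frac{h-B(a,x,u)}{(h-u)^2}\,du+\frac{a-\ell}{x-\ell}+\int_{u_0}^x\frac{A(b,u,x)-\ell}{(u-\ell)^2}\,du.$$

The first two terms bound the fraction of the battery that must be empty. The last two bound the fraction that must be full.

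**Theorem 2.** *Fix any efficiencies, $\bar\delta_c,\bar\delta_d\ge\Delta$, $\lambda\ge1$, and $r<r(\lambda)$. For every sufficiently large $c$, and every $T$ sufficiently large in terms of $c$, no deterministic or randomized algorithm is $(\lambda,r)$-competitive.*

Thus (1) is the exact trade-off, and randomization does not improve it when $\rho\ge1/5$. Since $r(\lambda)>1/2$, no factor independent of $c$ and $T$ brings the additive term down to $\Delta/2$.

## V. Extension to the Peak-to-Trough Ratio

Let $\ell>0$. A deterministic algorithm has CR $\pi$ for the peak-to-trough ratio if $Q(\boldsymbol f)\le\pi Q^*(\boldsymbol e)$ on every profile. Idling has CR $\theta$. The best CR is determined by the following equation in $\gamma>1$:

$$\ln X+\gamma^2\ln Z=\gamma,\qquad X=\frac{\theta-1}{(\gamma-1)(\gamma^2+1)},\qquad Z=\frac{\gamma^3X}{\theta}.\tag{5}$$

Let $\nu$ be the density (2) with

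$$\alpha=1/\gamma,\quad\beta=\gamma,\quad u_0=\gamma\ell,\quad x=\ell+\frac{\Delta}{\gamma^2+1},\quad u_1=h/\gamma.$$

**Lemma 4.** *Equation (5) has a root. At every root, $1<X<9/5$, $Z>1$, and $\nu$ satisfies the hypotheses of Lemma 2 with $\rho_0<2/3$. Moreover, $\gamma^2\sim(\theta^2/\mathrm e)^{1/3}$ as $\theta\to\infty$.*

**Theorem 3.** *The root $\gamma$ of (5) is unique, and the following hold for the peak-to-trough ratio.*

1. *For all capacities, rate limits, and horizons, Avg-Track($\nu$) has CR $\gamma^2$ if $\rho\ge2/3$, and CR $\frac95\gamma^2$ for every $\rho$.*
2. *Fix any efficiencies, $\bar\delta_c,\bar\delta_d\ge\Delta$, and $\pi<\gamma^2$. For every sufficiently large $c$, and every $T$ sufficiently large in terms of $c$, no deterministic algorithm has CR $\pi$.*

For $\theta=2$, $10$, and $100$, the value $\gamma^2$ is about $1.52$, $4.07$, and $17.2$. The efficiency $\rho=0.85^2$ used in the simulations of [1] satisfies the conditions of both Theorem 1 and Theorem 3.

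## VI. Conclusion

For rate limits of at least $\Delta$, we determined the best guarantees, uniform in capacity and horizon, for two direct measures of smoothness. For the range, the additive constant is $1/\sqrt{\mathrm e}$, attained deterministically when $\rho\ge1/5$ and with randomization otherwise. For the peak-to-trough ratio, the deterministic CR is $\gamma^2$ when $\rho\ge2/3$. We have not determined the exact deterministic values below these efficiencies, or the randomized CR of the peak-to-trough ratio. The best guarantee for a fixed capacity and horizon also remains open.

## Appendix

### A. Proof of Lemma 1

At SoC $s$, the feasible injections of slot $t$ form the interval with endpoints

$$L(s)=\max\{0,\ e_t-\bar\delta_c,\ e_t-(c-s)/\eta_c\},\qquad U(s)=e_t+\min\{\bar\delta_d,\ \eta_ds\}.$$

Both are nondecreasing in $s$.

Let $\boldsymbol g$ be feasible with all $g_t\le u$, and let $s^g_t$ be its SoC. Assume inductively that $s^u_{t-1}\le s^g_{t-1}$. Then $L(s^u_{t-1})\le g_t\le u$, so $f^u_t=\min\{u,U(s^u_{t-1})\}\le u$. Either the tracker empties its storage, or $f_t^u=\min\{u,e_t+\bar\delta_d\}\ge g_t$. In both cases $s_t^u\le s_t^g$.

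Now let all $g_t\ge u$, and assume $s^u_{t-1}\ge s^g_{t-1}$. Then $U(s^u_{t-1})\ge u$, so $f^u_t=\max\{u,L(s^u_{t-1})\}\ge u$. Either the tracker fills its storage, or $f_t^u=\max\{u,e_t-\bar\delta_c\}\le g_t$. In both cases $s_t^u\ge s_t^g$. ∎

### B. Proof of Proposition 1

Lemma 1 gives $f_t^b\le b$ and $f_t^a\ge a$. In particular, $e_t-b\le\bar\delta_c$ and $e_t-a\ge-\bar\delta_d$. The SoC increments permitted by the corridor $[a,b]$ and the rate limits therefore form the nonempty interval $[p_t,q_t]$, where

$$p_t=\psi(\max\{e_t-b,-\bar\delta_d\}),\qquad q_t=\psi(\min\{e_t-a,\bar\delta_c\}).$$

By the preceding proof, $s_t^b=\max\{0,s^b_{t-1}+p_t\}$ and $s^a_t=\min\{c,s^a_{t-1}+q_t\}$.

Suppose that the SoCs reachable within the corridor after slot $t-1$ form the nonempty interval $[s^b_{t-1},s^a_{t-1}]$. Those reachable after slot $t$ form

$$[s^b_{t-1}+p_t,\ s^a_{t-1}+q_t]\cap[0,c].$$

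The first interval starts at or below $s_t^b\le c$ and ends at or above $s_t^a\ge0$. Hence the intersection is nonempty and equals $[s_t^b,s_t^a]$. Induction gives the schedule.

Every feasible schedule has range at least $[v-w]^+$. The choice $b=v$, $a=\min\{v,w\}$ attains this range and the peak $v$. ∎

### C. Proof of Proposition 2

Let $\xi=\Delta/(1+\rho(T-1))$. The constant injection $h-\xi$ stores $\eta_c\xi(T-1)=(\Delta-\xi)/\eta_d\le c$ and releases it in the last slot. So it is feasible.

Put $C=c/\eta_c$. For $t<T$ we have

$$h-C/t\le v(\boldsymbol e^t)\le\max\{\ell,h-C/t\}.$$

Choose $n$ with $\sum_{t\le n}\min\{\Delta,C/t\}>C$. By the upper bound and continuity, there is $\pi_0>1$, independent of $T>n$, such that pCR-PIM($\pi$) overfills the storage within $n$ slots whenever $\pi\le\pi_0$.

If $\pi>\pi_0$, the lower bound shows that the cap exceeds $(1+\pi_0)h/2$ after a number of slots independent of $T$. From then on, the algorithm discharges at least $\min\{(\pi_0-1)h/2,\Delta\}$ per slot until the storage is empty. For large $T$, it therefore injects $h$ in slot $T-1$ and $\ell$ in slot $T$. ∎

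### D. Proof of Lemma 2

All trackers with $u\in[u_0,u_1]$ inject within $[\ell,h]$. By Lemma 1, those with $u>\hat V$ never exceed $u$, and those with $u<\hat W$ never fall below $u$. Thus

$$\mathbb E\max_tf^u_t\le h-\int_{\hat V}^{u_1}(h-u)\mu(u)\,du\le b(V),$$

$$\mathbb E\min_tf^u_t\ge\ell+\int_{u_0}^{\hat W}(u-\ell)\mu(u)\,du\ge a(W).$$

This proves part 1.

Algorithm 1 has $s_t\in[0,c]$ and

$$\psi(e_t-f_t)=\int\psi(e_t-f_t^u)\,\mu(u)\,du.\tag{6}$$

Since $\psi$ is strictly increasing, $f_t$ lies between the smallest and the largest $f_t^u$. It is therefore nonnegative and respects the rate limits. Since $\psi$ is concave, Jensen's inequality and (6) give $f_t\ge\int f_t^u\mu(u)\,du\ge a(W)$.

For the upper bounds, define

$$G(y)=\int_{u_0}^{\hat V}\psi(\min\{y-u,0\})\,\mu(u)\,du+\int_{\hat V}^{u_1}\psi(y-u)\,\mu(u)\,du.$$

We have $f^u_t\le\max\{u,e_t\}$ for all $u$, and $f_t^u\le u$ for $u>\hat V$. So (6) gives $\psi(e_t-f_t)\ge G(e_t)$. The function $G$ is concave, its slope is at most $1/\eta_d$, and $G(h)\ge\eta_c(h-b(V))$.

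We claim that if $b\in[b(V),h]$ and $G(b)\ge0$, then $f_t\le b$. Indeed, concavity gives $G(y)\ge\eta_c(y-b)$ on $[b,h]$. The slope bound gives $G(y)\ge(y-b)/\eta_d$ for $y\le b$. Hence $\psi(e_t-f_t)\ge\psi(e_t-b)$, which proves the claim.

As $G\ge0$ on $[u_1,h]$, the choice $b=\max\{b(V),u_1\}$ proves part 2.

For part 3 we may assume $b:=b(V)<u_1$. We have $b\ge b_0\ge x$, and $\beta\ge1$ gives $b-\hat V\ge b_0-u_0>0$. The density is at least $\beta/(h-x)$ on its support and at most $\beta/(h-u_1)$ on $[b,u_1]$. Therefore

$$G(b)=\int_{\hat V}^{u_1}\psi(b-u)\mu(u)\,du\ \ge\ \frac{\eta_c\beta(b_0-u_0)^2}{2(h-x)}-\frac{\beta(u_1-b_0)^2}{2\eta_d(h-u_1)}.$$

The right side is nonnegative when $\rho\ge\rho_0$, and the claim applies. ∎

### E. Proof of Theorem 1

We evaluate the formulas of Lemma 2 in coordinates where $\ell=0$ and $h=1$. The mass of $\mu_\lambda$ is $2\lambda\ln(1/(2m))=1$, and $b_0=1-\lambda(1-2m)=r(\lambda)$.

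Put $\tau=1/(2\lambda)$. Convexity of the exponential gives $(1-\mathrm e^{-\tau})/\tau\le(1+\mathrm e^{-\tau})/2$. This says $\lambda(1-2m)\le(1+2m)/4$, or equivalently

$$b_0\ge u_0+\tfrac34(u_1-u_0).$$

Hence $b_0>x$ and

$$\rho_0\le\frac19\cdot\frac1{2m}\le\frac{\sqrt{\mathrm e}}9<\frac15.$$

Let $W$ and $V$ be the trough and peak of a schedule with optimal range. Then

$$b(V)-a(W)=r(\lambda)+\lambda(\hat V-\hat W)\le r(\lambda)+\lambda(V-W).$$

Lemma 2 now gives both assertions. ∎

### F. Proof of Lemma 3

Take a large $c$ as in the hypothesis, and a tolerance $\varepsilon>0$ that tends to zero as $c\to\infty$. Put

$$C_+=c/\eta_c,\quad C_-=\eta_dc,\quad n_+=\Big\lfloor\frac{C_+}{h-x}\Big\rfloor,\quad n_-=\Big\lfloor\frac{C_-}{x-\ell}\Big\rfloor.$$

A *rest* consists of $\lceil C_+/\varepsilon\rceil$ slots of generation $x$. A *probe* consists of $n_+$ slots of $h$, or $n_-$ slots of $\ell$, followed by a rest. A *history* is a rest followed by finitely many probes. Every sequence is padded to length $T$ with the value $x$.

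*1) Offline corridors.* Let

$$V_n=\max\{x+\varepsilon,\ h-C_+/n\},\qquad W_n=\min\{x-\varepsilon,\ \ell+C_-/n\}.$$

A tracker with $u\in[x+\varepsilon,h]$ is empty after each rest. It then holds its set-point through $n$ slots of $h$ if $n(h-u)\le C_+$. A tracker with $u\in[\ell,x-\varepsilon]$ is full after each rest. It then holds its set-point through $n$ slots of $\ell$ if $n(u-\ell)\le C_-$. These facts bound $v$ from above and $w$ from below. By Proposition 1, there is a feasible schedule

- in $[x-\varepsilon,x+\varepsilon]$ for any history;
- in $[x-\varepsilon,V_n]$ for a history followed by $n$ slots of $h$;
- in $[W_n,x+\varepsilon]$ for a history followed by $n$ slots of $\ell$.

*2) A stable history.* Fix an algorithm satisfying (4). Let $a_H$ and $b_H$ be its expected trough and peak during a history $H$. Since $s_0=0$, we have $0\le a_H\le x$. Injecting less than $x-\varepsilon$ throughout the first rest would overfill the storage. As $B$ increases in its first argument, (4) yields

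$$x-\varepsilon\le b_H\le B(a_H,x-\varepsilon,x+\varepsilon).\tag{7}$$

In particular, $b_H\le K$ for a constant $K$ independent of $c$, $T$, and the algorithm.

Start from one rest. As long as one of the two probes increases $b_H-a_H$ by more than $\varepsilon$, append it. This stops after at most $K/\varepsilon$ probes. So all sequences used below fit in the horizon once $T$ is large in terms of $c$. The construction uses only expectations, and hence does not depend on the algorithm's random choices. Let $H$ be the final history, and write $a=a_H$, $b=b_H$.

*3) Two continuations.* Let $\overline M_n$ be the running peak after $H$ and $n$ further slots of $h$. Let $\underline M_n$ be the running trough after $H$ and $n$ further slots of $\ell$. The stopping rule and (4) give

$$\mathbb E\overline M_n\le\begin{cases}b+\varepsilon,&n\le n_+,\\ B(a,x-\varepsilon,V_n),&n>n_+,\end{cases}\qquad \mathbb E\underline M_n\ge\begin{cases}a-\varepsilon,&n\le n_-,\\ A(b,W_n,x+\varepsilon),&n>n_-.\end{cases}\tag{8}$$

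Let $s$ be the SoC after $H$. It has the same distribution in both continuations. For every realization and all $N_+,N_-$,

$$\sum_{n\le N_+}(h-\overline M_n)\le\frac{c-s}{\eta_c},\qquad\sum_{n\le N_-}(\underline M_n-\ell)\le\eta_ds.$$

To see this, note that the terms of each sum are nonincreasing, so the positive ones form an initial segment. In each slot of that segment, the algorithm charges, respectively discharges, at least the corresponding term. Taking expectations and adding, we get

$$\frac1{C_+}\sum_{n\le N_+}(h-\mathbb E\overline M_n)+\frac1{C_-}\sum_{n\le N_-}(\mathbb E\underline M_n-\ell)\le1.\tag{9}$$

*4) The limit.* Choose $N_+=\lfloor C_+/(h-u_1)\rfloor$ and $N_-=\lfloor C_-/(u_0-\ell)\rfloor$, and insert (8) into (9). Let $c\to\infty$ along a subsequence on which the bounded pair $(a,b)$ converges.

The terms with $n\le n_\pm$ contribute $(h-b)/(h-x)$ and $(a-\ell)/(x-\ell)$ in the limit. The other terms are Riemann sums in $y=n/C_\pm$, with uniformly convergent continuous integrands. The substitutions $u=h-1/y$ and $u=\ell+1/y$ turn their limits into the two integrals in $F$. Thus $F(a,b)\le1$. Finally, (7) becomes $x\le b\le B(a,x,x)$. ∎

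### G. Proof of Theorem 2

Suppose the theorem fails. A $(\lambda,r)$-competitive algorithm satisfies (4) with the first choice of $B$. Apply Lemma 3 with the levels of $\mu_\lambda$, and use coordinates where $\ell=0$ and $h=1$. Then $d:=b-a\le r$. Reflecting the first integral about $1/2$ gives

$$\begin{aligned}F(a,b)&=2(1-d)+\int_m^{1/2}\frac{1+d-2r-\lambda(1-2u)}{u^2}\,du\\&=1+\frac{r(\lambda)-r}{m}+(r-d)\Big(4-\frac1m\Big).\end{aligned}$$

Since $1/m\le2\sqrt{\mathrm e}<4$ and $r<r(\lambda)$, we obtain $F(a,b)>1$. This contradicts Lemma 3. ∎

### H. Proof of Lemma 4

Scale so that $\ell=1$ and $h=\theta$, and put $\sigma=1/\gamma\in(0,1)$. From $\theta=1+X(\gamma-1)(\gamma^2+1)$, equation (5) is equivalent to

$$1-\sigma+\sigma^2-(1-1/X)\sigma^3=\exp(-\sigma+\sigma^2\ln X),\tag{10}$$

whose left side is $1/Z$. For fixed $\sigma$, the left side decreases in $X$ and the right side increases. At $X=1$, the left side is the larger.

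At $X=9/5$, the left side is $q:=1-\sigma+\sigma^2-\frac49\sigma^3$. Since $\ln\frac95>\frac7{12}$, the right side exceeds $\mathrm e^{-y}$, where $y=\sigma-\frac7{12}\sigma^2\in[0,\frac37]$. We have

$$\mathrm e^{-y}\ge1-y+\frac{y^2}2-\frac{y^3}6\ge1-y+\frac37y^2=q+\sigma^2\Big(\frac1{84}-\frac\sigma{18}+\frac{7\sigma^2}{48}\Big)>q,$$

because the last quadratic has negative discriminant. So every root has $1<X<9/5$. As $\gamma$ runs over $(1,\infty)$, $X$ decreases continuously from $\infty$ to $0$. Hence a root exists by the intermediate value theorem. At a root, (10) gives $Z>1$.

The definitions give

$$x-1=X(\gamma-1),\qquad\theta-x=\gamma^2(x-1),\qquad Z=\frac{\theta-x}{\theta-u_1}.\tag{11}$$

Thus $u_0<x<u_1$, the branches of (2) cross at $x$, and the mass is $\gamma^{-1}\ln X+\gamma\ln Z=1$. Also $b_0=\gamma^2\ge2\gamma-1>x$.

To bound $\rho_0$, note that $Z\le1/q$ and

$$\frac{u_1-b_0}{b_0-u_0}=(X-1)(1+\sigma^2)-\sigma\le\frac45\Big(1-\frac54\sigma+\sigma^2\Big),$$

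where the right side is positive. Moreover,

$$q+\frac{\sigma^3}{144}-\Big(1-\frac54\sigma+\sigma^2\Big)^2=\sigma(1-\sigma)\Big(\frac32-\frac{17}{16}\sigma+\sigma^2\Big)\ge0,$$

and $q-\frac59=\frac19(1-\sigma)(4-5\sigma+4\sigma^2)\ge0$. Hence (3) gives

$$\rho_0\le\frac{16}{25}\Big(1+\frac1{80}\Big)=\frac{81}{125}<\frac23.$$

Finally, $\theta\to\infty$ forces $\sigma\to0$, since $X$ is bounded. Taking logarithms in (10) gives $\ln X=\frac12+O(\sigma)$. Therefore $\theta/\gamma^3=X/Z\to\sqrt{\mathrm e}$. ∎

### I. Proof of Theorem 3

Let $\gamma$ be any root, and again let $\ell=1$.

*1) Upper bound.* For the density $\nu$ we have $b(V)=\gamma\hat V$ and $a(W)=\hat W/\gamma$. For $V\ge W>0$,

$$b(V)/a(W)=\gamma^2\,\hat V/\hat W\le\gamma^2\,V/W.$$

Lemmas 2 and 4 give CR $\gamma^2$ when $\rho\ge2/3$. Since $u_1/b_0=X/Z<9/5$, we have $\max\{b(V),u_1\}\le\frac95b(V)$. Part 2 of Lemma 2 then gives CR $\frac95\gamma^2$ for every $\rho$.

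*2) Lower bound.* Suppose part 2 fails for some $\pi<\gamma^2$. A deterministic algorithm with CR $\pi$ satisfies (4) with the second choice of $B$. Lemma 3, applied with the levels of $\nu$, gives $a,b>0$ with $b\le\pi a<\gamma^2a$ and $F(a,b)\le1$. Replacing $\pi$ by $\gamma^2$ only decreases $F$, so

$$\tilde F(a,b):=\frac{\theta-b}{\theta-x}+\int_x^{\theta/\gamma}\frac{\theta-\gamma^2au/x}{(\theta-u)^2}\,du+\frac{a-1}{x-1}+\int_\gamma^x\frac{bu/(\gamma^2x)-1}{(u-1)^2}\,du\le1.$$

The function $\tilde F$ is affine. Integration by parts gives

$$\tilde F(x/\gamma,\gamma x)=\gamma\ln Z+\gamma^{-1}\ln X=1.$$

To find its gradient, use (11) to compute

$$I:=\int_\gamma^x\frac{u\,du}{(u-1)^2}=\ln X+\frac1{\gamma-1}-\frac1{x-1},$$

$$J:=\gamma^2\int_x^{\theta/\gamma}\frac{u\,du}{(\theta-u)^2}=\frac{\gamma^3}{\gamma-1}-\frac\theta{x-1}-\gamma^2\ln Z.$$

By (5), $I-J=\gamma-(\gamma^2+\gamma+1)+(\gamma^2+1)=0$. Consequently $\partial_a\tilde F=\kappa$ and $\partial_b\tilde F=-\kappa/\gamma^2$, where

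$$\kappa=\frac1{x-1}-\frac Ix=\frac1x\Big(1-\ln X+\frac{2-X}{x-1}\Big)>0,$$

because $X<9/5$. Hence $\tilde F(a,b)=1+\kappa(a-b/\gamma^2)>1$, a contradiction.

*3) Uniqueness.* If there were roots $\gamma_1<\gamma_2$, then at $\rho=1$ the upper bound for $\gamma_1$ would contradict the lower bound for $\gamma_2$. ∎
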